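# Nearly Exponential Convergence in the Order $p$ for Kolmogorov High Order Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper improves the approximation theory of the Kolmogorov high order deep neural network (K-HOrderDNN). For functions with a Lipschitz K-outer function, Zhang et al. proved the rate $O(n^{-1}+p^{-\log_{10}2})$, where $n$ is the outer width and $p$ is the polynomial order. The known Lipschitz K-inner functions give $O(n^{-1}+p^{-1})$. We construct new K-inner functions, for which the Kolmogorov superposition theorem (KST) still holds exactly, and pass this barrier in two ways. For the original networks, $p^{-1}$ can be replaced by any regular sequence with a divergent sum, such as $(p\log p)^{-1}$. If the two constant clipping levels in those networks are replaced by polynomials, it can be replaced by any subexponential sequence, such as $e^{-p/\log p}$. Both thresholds are optimal over all choices of the K-inner functions, among networks whose outer part approximates the K-outer function. The term $n^{-1}$ is optimal without this restriction.

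**AMS subject classifications:** 41A25, 41A63, 26B40, 68T07

**Key words:** Deep neural network, Kolmogorov Superposition Theorem, approximation rate, curse of dimensionality.

## 1 Introduction

Neural network solvers such as physics-informed neural networks [13] are now widely applied to partial differential equations, but they have difficulty with oscillatory solutions. The high order deep neural network (HOrderDNN) of Chang et al. [2] responds by passing the input through a polynomial basis of order $p$. In dimension $d$ this basis has $(p+1)^d$ elements. Zhang et al. [17] removed this curse of dimensionality (CoD) by arranging univariate HOrderDNNs according to the KST. The main theorem on the resulting K-HOrderDNN [17, Theorem 2] is the estimate
$$
\inf_{s\in\mathcal K_{p,n}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac1n+\frac{C}{p^{\alpha}}\Big),\qquad \alpha=\log_{10}2. \tag{1.1}
$$
It holds when the K-outer function $g$ of $f$ has Lipschitz constant $C_g$, and $C$ depends on the K-inner functions. To reach accuracy $\epsilon$, it asks for $n\sim\epsilon^{-1}$ but for $p\sim\epsilon^{-3.32}$. Almost all parameters are therefore spent on the K-inner functions, which carry no information about $f$.

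Several earlier results bear on the second term of (1.1). Fridman [5] constructed Lipschitz K-inner functions, and Kahane [8] obtained them in the form needed here. With these, Jackson's theorem gives $p^{-1}$. Lai and Shen [11] obtained the corresponding term $m^{-1}$ with inner splines on $m$ knots. On the other hand, Vitushkin and Henkin [15] showed that K-inner functions cannot all be continuously differentiable, and Fridman's result is regarded as the best smoothness bound [1]. To our knowledge, no order of convergence beyond $p^{-1}$ has been established.

In this paper, we design the K-inner functions for the subnetwork that will approximate them. We obtain the following results.

1. For the networks of [17], the term $p^{-\alpha}$ can be replaced by $\varepsilon_p+O(d^2p^{-2})$, for any regular sequence with $\sum_p\varepsilon_p=\infty$ (Theorem 2).

2. If the clipping levels $0$ and $1$ used in [17] may be polynomials, the term $Cp^{-\alpha}$ can be replaced by any $\eta_p>0$ with $\eta_p^{1/p}\to1$ (Theorem 3). The inner subnetwork still has $O(d)$ neurons, and an order $p\sim\log(1/\epsilon)\log\log(1/\epsilon)$ now suffices.

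3. Suppose that the outer subnetwork approximates $g$, as it does in [11, 17] and here. Then no choice of K-inner functions gives a summable rate in the first case or an exponential rate in the second (Theorem 5). For arbitrary parameters, the worst-case error is at least a constant times $(n+p\log(p+1))^{-1}$ (Theorem 6).

Section 2 recalls the networks and the KST and introduces polynomial clipping levels. Section 3 proves the upper bounds, and Section 4 treats their optimality. Section 5 compares the results with earlier work and states their limits, and Section 6 concludes.

## 2 Methodology

### 2.1 Review of K-HOrderDNN

Let $d\ge2$ and $I=[0,1]$. We write $\sigma$ for the ReLU function, $\mathcal Q_p$ for the univariate polynomials of degree at most $p$, and $|E|$ for Lebesgue measure. Norms and distances are uniform unless indicated. For $V=(v_0,\dots,v_{2d})$ and weights $\lambda_i\in(0,1]$, put
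$$
T_Vg(x)=\sum_{q=0}^{2d}g\Big(\sum_{i=1}^d\lambda_iv_q(x_i)\Big),\qquad x\in I^d .
$$
Denote clipping by $[L]_A^B=\min\{\max\{L,A\},B\}$, and let $\mathcal C_p=\{[L]_0^1:L\in\mathcal Q_p\}$. The class $\mathcal K_{p,n}$ analyzed in [17] consists of the functions $T_VS$ with arbitrary $\lambda_i\in(0,1]$, with $v_q\in\mathcal C_p$, and with
$$
S(z)=w_0+\sum_{k=1}^nw_k\sigma(z-z_k),\qquad z_k\in[0,d]. \tag{2.1}
$$
The bias $w_0$ is implicit in [17], where $S$ interpolates $g$.

### 2.2 Kolmogorov Superposition Theorem

We call $\Phi=(\phi_0,\dots,\phi_{2d})$, together with its weights, a *Kolmogorov system* if each $\phi_q:I\to I$ is continuous and strictly increasing and $T_\Phi$ maps $C([0,d])$ onto $C(I^d)$. The $\phi_q$ are the K-inner functions, and $g$ is a K-outer function of $T_\Phi g$.

**Theorem 1** (Kolmogorov [10], Lorentz [12]). *Kolmogorov systems with Hölder continuous K-inner functions exist.*

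Following [11], let $KL=\{T_\Phi g:g\text{ is Lipschitz}\}$. This class depends on the system selected in Theorem 1. It is always dense in $C(I^d)$, because $T_\Phi$ is continuous and onto.

In our constructions, $\lambda_1,\dots,\lambda_d\in(0,1]$ are any fixed numbers that are linearly independent over $\mathbb Q$. Our systems will be *normalized*, meaning that
$$
\tfrac18\le\phi_q(0)\le\tfrac14,\qquad \tfrac34\le\phi_q(1)\le\tfrac78,\qquad \operatorname{Lip}\phi_q\le4d+3 . \tag{2.2}
$$
They are therefore admissible in [17], and no gain comes from shrinking their ranges.

### 2.3 The architecture with polynomial clipping levels

Let
$$
\mathcal C_p^*=\big\{[L]_A^B:\ A,L,B\in\mathcal Q_p,\ A\le B\text{ on }I\big\},
$$
and define $\mathcal K^*_{p,n}$ by using $\mathcal C_p^*$ in place of $\mathcal C_p$. For $A\le B$ and a large constant $c$, we have on $I$
$$
[L]_A^B=\sigma(L+c)-c+\sigma(A-L)-\sigma(L-B).
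$$
Thus $\mathcal K_{p,n}^*$ is again a class of K-HOrderDNNs. Its inner subnetwork consists of the polynomial layer and one hidden layer of $3(2d+1)$ neurons. The class has $2n+1+d+3(p+1)(2d+1)$ parameters.

## 3 Theoretical analysis

We first reduce the problem to the K-inner functions and describe a flexible way of constructing them. We then treat $\mathcal K_{p,n}$ and $\mathcal K_{p,n}^*$ in turn. Write $E_p(u)=\operatorname{dist}(u,\mathcal Q_p)$ on $I$, and let $\omega(g,\cdot)$ be the modulus of continuity of $g$.

**Lemma 1** (Jackson's theorem [4, Chapter 7]). *For each $r\ge1$ there is $K_r$ such that $E_p(u)\le K_rp^{-r}\max_{1\le j\le r}\|u^{(j)}\|$ for all $u\in C^r(I)$ and $p\ge1$.*

**Lemma 2** (cf. [11, 17]). *Let $f=T_\Phi g$, and let $v_q:I\to I$ satisfy $\|\phi_q-v_q\|\le\Delta$ for all $q$. There is a spline $S$ of the form (2.1) such that*
$$
\|f-T_VS\|\le(2d+1)\big(\omega(g,d/n)+\omega(g,d\Delta)\big).
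$$
*If $g$ has Lipschitz constant $C_g$, then $\|f-T_VS\|\le C_gd(2d+1)\big(\frac1{2n}+\Delta\big)$.*

*Proof.* Let $S$ interpolate $g$ at the points $kd/n$, $0\le k\le n$. Then $\|g-S\|\le\omega(g,d/n)$, and $\|g-S\|\le C_gd/(2n)$ in the Lipschitz case. Also $\|T_\Phi g-T_Vg\|\le(2d+1)\omega(g,d\Delta)$. The triangle inequality gives both bounds. ∎

### 3.1 Construction of K-inner functions

A *staircase* is a tuple $\Psi=(\psi_0,\dots,\psi_{2d})$ of nondecreasing functions satisfying (2.2) with strict inequalities, together with finitely many pairwise disjoint nondegenerate closed intervals in $(0,1)$. These intervals are called *ramps*, and each carries an index $q$. The *plateaus* of $\psi_q$ are the components of $I$ minus the interiors of the ramps of index $q$. We require $\psi_q$ to be constant on each of its plateaus. Every point of $I$ lies in a plateau of $\psi_q$ for all but at most one $q$.

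For $0<\delta<1$, a staircase is *$\delta$-fine* if the following two conditions hold.

- Every subinterval of $I$ of length $\delta$ contains a ramp of each index.
- The plateau values, taken over all plateaus and all $q$, are distinct rational numbers.

In that case all plateaus have length at most $\delta$, and $\psi_q(x+\delta)>\psi_q(x)$ on $[0,1-\delta]$.

The next lemma is the category argument of Hedberg [6] and Kahane [8], carried out inside a prescribed closed set.

**Lemma 3.** *Let $\mathcal A$ be a nonempty family of staircases. Suppose that for every $\Psi\in\mathcal A$ and $0<\delta<1$ there is a $\delta$-fine member of $\mathcal A$ within distance $\delta$ of $\Psi$. Then the uniform closure $\overline{\mathcal A}$ contains a normalized Kolmogorov system.*

*Proof.* Fix $\theta$ with $2d/(2d+1)<\theta<1$, and let $(f_k)_{k\ge2}$ be dense in the unit ball of $C(I^d)$. Let $U_k$ consist of the $\Phi\in\overline{\mathcal A}$ with the following two properties:

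- $\phi_q(x+1/k)>\phi_q(x)$ for all $q$ and all $x\in[0,1-1/k]$;
- $\|f_k-T_\Phi g\|<\theta$ for some $g\in C([0,d])$ with $\|g\|\le1$.

The set $U_k$ is open in $\overline{\mathcal A}$. To prove that it is dense, we show that it contains every $\delta$-fine $\Psi\in\mathcal A$ when $\delta$ is small. The first property holds for $\delta\le1/k$.

On a product $C$ of $d$ plateaus of $\psi_q$, the sum $\sum_i\lambda_i\psi_q(x_i)$ has a constant value $z_{q,C}$. By rational independence, these values are distinct for distinct pairs $(q,C)$. Pick $x_C\in C$ and a continuous $g$ with
$$
g(z_{q,C})=\frac{f_k(x_C)}{2d+1},\qquad \|g\|\le\frac1{2d+1}.
$$
Each $x\in I^d$ lies in such a product for all but at most $d$ indices $q$. Comparing each summand of $T_\Psi g(x)$ with $f_k(x)/(2d+1)$ gives
$$
\|f_k-T_\Psi g\|\le\frac{2d}{2d+1}+\sup_{|x-y|_\infty\le\delta}|f_k(x)-f_k(y)|<\theta
$$
for small $\delta$. Hence $U_k$ is dense.

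By Baire's theorem there is $\Phi\in\bigcap_kU_k$. Its components are strictly increasing and satisfy (2.2). By density and scaling, each $f\in C(I^d)$ admits $g$ with $\|g\|\le\|f\|$ and $\|f-T_\Phi g\|\le\frac{1+\theta}2\|f\|$. Applying this to the successive remainders yields a uniformly convergent series $g=\sum_jg_j$ with $f=T_\Phi g$. ∎

Let $\zeta$ be a nondecreasing function with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$ and $\operatorname{Lip}\zeta<5/3$. Our initial staircase is
$$
\psi^0_q(x)=\tfrac15+\tfrac35\,\zeta\big((4d+3)x-2q-1\big), \tag{3.1}
$$
with the single ramp $\big[\frac{2q+1}{4d+3},\frac{2q+2}{4d+3}\big]$ of index $q$.

We make a staircase $\delta$-fine in two steps. They are modelled on the plugging and splitting of intervals in the version of Fridman's construction given by Actor and Knepley [1]. Choose a finite set $D\subset(0,1)$ that contains no endpoint of a ramp and meets the middle third of every subinterval of length $\delta$.

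**Flattening.** Suppose that $t\in D$ lies in a ramp of index $q$. Choose $\chi_t:I\to[0,1]$ equal to $1$ near $t$. The supports of these functions are taken small, pairwise disjoint and interior to their ramps. Subtract $\int_0^x\psi_q'\chi_t$ from $\psi_q$, and split the ramp by deleting an open interval about $t$ on which $\chi_t=1$.

Monotonicity is kept and the Lipschitz constants do not increase. The uniform change tends to zero with the length of the supports. For small supports we therefore obtain a staircase whose ramps miss $D$.

**Insertion.** Within distance $\delta/3$ of each $t\in D$, add one new ramp of each index, keeping all ramps disjoint. For every ramp $R=[b,b']$, old or new, put $\zeta_R(x)=\zeta\big(\frac{x-b}{b'-b}\big)$. Replace $\psi_q$ by
$$
\psi_q+a_q+\sum_{R\text{ of index }q}a_R\zeta_R,\qquad a_q,a_R>0. \tag{3.2}
$$
The map from the coefficients to the plateau values is affine and triangular, with unit diagonal. Hence there are arbitrarily small positive coefficients for which these values are distinct rationals. For such coefficients, (3.2) is a $\delta$-fine staircase.

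It remains to perform both steps without losing a prescribed approximation rate.

### 3.2 Approximation with constant clipping levels

Call a positive sequence $(\varepsilon_p)_{p\ge1}$ *regular* if it is nonincreasing, tends to zero, and satisfies $\varepsilon_{2p}\ge\kappa\varepsilon_p$ for some $\kappa>0$. Define the seminorm
$$
|u|_\varepsilon=\sup_{p\ge1}E_p(u)/\varepsilon_p .
$$
Fix an integer $r$ with $2^{-r}\le\kappa/2$. Then
$$
2^{(k-j)r}\varepsilon_{2^k}\le2^{k-j}\varepsilon_{2^j},\qquad 0\le k\le j. \tag{3.3}
$$
In particular $\inf_pp^r\varepsilon_p>0$, so Lemma 1 gives $|u|_\varepsilon<\infty$ for $u\in C^\infty(I)$.

Flattening at a single scale $h$ costs about $h$ at the order $p\approx1/h$, and this produces the rate $p^{-1}$. We spread the cost over many scales, as in the logarithmic cutoff functions of potential theory.

**Lemma 4.** *Let $(\varepsilon_p)$ be regular with $\sum_p\varepsilon_p=\infty$. Let $w\in C^\infty(I)$, $t\in(0,1)$ and $\tau>0$. There is a $C^\infty$ function $\chi:I\to[0,1]$, equal to $1$ near $t$ and supported in $(t-\tau,t+\tau)$, such that $u(x)=\int_0^xw\chi$ satisfies $|u|_\varepsilon<\tau$.*

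*Proof.* Put $c_k=\varepsilon_{2^k}-\varepsilon_{2^{k+1}}\ge0$. Then
$$
\sum_p\varepsilon_p\le\sum_{j\ge0}2^j\varepsilon_{2^j}=\sum_{k\ge0}c_k\sum_{j\le k}2^j\le2\sum_{k\ge0}2^kc_k,
$$
so the last series diverges.

Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. Fix $k_0\ge0$ with $2^{-k_0}<\tau$. For large $k_1$, set
$$
W=\sum_{k=k_0}^{k_1}2^kc_k,\qquad \chi(x)=\frac1W\sum_{k=k_0}^{k_1}2^kc_k\,\beta\big(2^k(x-t)\big).
$$
Then $\chi$ has the required values and support. Moreover $u=W^{-1}\sum_{k=k_0}^{k_1}c_ku_k$, where
$$
u_k(x)=2^k\int_0^xw(y)\beta\big(2^k(y-t)\big)\,dy .
$$
For $0\le i\le r$ we have $\|u_k^{(i)}\|\le C2^{ki}$, with $C$ independent of $k$. By Lemma 1,
$$
E_{2^j}(u_k)\le C'\min\{1,2^{(k-j)r}\}.
$$
Using $c_k\le\varepsilon_{2^k}$ and (3.3), we obtain
$$
E_{2^j}(u)\le\frac{C'}W\Big(\sum_{k\ge j}c_k+\sum_{k<j}2^{(k-j)r}\varepsilon_{2^k}\Big)\le\frac{2C'}W\,\varepsilon_{2^j}.
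$$
If $2^j\le p<2^{j+1}$, then $E_p(u)\le E_{2^j}(u)$ and $\varepsilon_{2^j}\le\varepsilon_p/\kappa$. Thus $|u|_\varepsilon\le2C'/(\kappa W)$, which tends to zero as $k_1\to\infty$. ∎

**Theorem 2.** *Let $(\varepsilon_p)$ be regular with $\sum_p\varepsilon_p=\infty$. There is a normalized Kolmogorov system such that*
$$
E_p(\phi_q)\le\varepsilon_p+Kd^2p^{-2}\qquad(p\ge1,\ 0\le q\le2d),
$$
*where $K$ is an absolute constant. For this system, every $f\in KL$ satisfies*
$$
\inf_{s\in\mathcal K_{p,n}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac1{2n}+\varepsilon_p+\frac{Kd^2}{p^2}\Big)\qquad(n,p\ge1).
$$

*Proof.* Take a fixed $C^\infty$ profile $\zeta$. Lemma 1 gives $E_p(\psi_q^0)\le Kd^2p^{-2}$. Let $\mathcal A$ be the family of $C^\infty$ staircases with $|\psi_q-\psi_q^0|_\varepsilon<1$ for all $q$. It contains (3.1).

Let $\Psi\in\mathcal A$. In the flattening step, take each $\chi_t$ from Lemma 4 with $w=\psi_q'$. Since $D$ is finite, the total change can be made arbitrarily small both uniformly and in $|\cdot|_\varepsilon$. The same is true of the insertion step, because the finitely many $\zeta_R$ are smooth and are fixed before the coefficients are chosen. The inequalities defining $\mathcal A$ are strict, so both steps can be performed within $\mathcal A$.

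Lemma 3 provides a normalized Kolmogorov system $\Phi\in\overline{\mathcal A}$. As $E_p$ is continuous in the uniform norm, $E_p(\phi_q-\psi_q^0)\le\varepsilon_p$. This proves the first estimate. Clipping a polynomial to $[0,1]$ does not increase its distance from $\phi_q$, so Lemma 2 gives the second. ∎

For example, the networks of [17] attain the rate
$$
O\big(n^{-1}+(p\log p\,\log\log p)^{-1}\big)
$$
on a dense subclass of $C(I^d)$, with a constant that is polynomial in $d$.

### 3.3 Approximation with polynomial clipping levels

With polynomial levels, one clipping operation reproduces a short flat piece exactly, however short it is. The following lemma joins such local formulas with an exponentially small error.

**Lemma 5.** *Let $t_1,\dots,t_m\in I$ have mutual distances at least $6\rho>0$, and let $\psi:I\to I$. Assume that:*

1. *$\psi$ is affine on each component of $I\setminus\bigcup_j[t_j-\rho,t_j+\rho]$;*
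2. *$\psi=[\ell_j]_{a_j}^{b_j}$ on $I\cap[t_j-3\rho,t_j+3\rho]$, where $a_j,\ell_j,b_j$ are affine and $a_j\le b_j$ on $I$;*
3. *all these affine functions are bounded in modulus on $I$ by some $H\ge1$.*

*Then for $p\ge2$ there are $A,L,B\in\mathcal Q_p$, bounded in modulus by $H$ and with $A\le B$ on $I$, such that*
$$
\big\|\psi-[L]_A^B\big\|\le4He^{-2(p-1)\rho^2}.
$$

*Proof.* Attach a triple $G_y$ of affine functions to each $y\in I$. If $|y-t_j|\le2\rho$, take $G_y=(a_j,\ell_j,b_j)$. If there is no such $j$, take $G_y=(\ell,\ell,\ell)$, where $\ell$ agrees with $\psi$ on the component containing $y$. With $N=p-1$, define
$$
(A,L,B)(x)=\sum_{k=0}^N\binom Nkx^k(1-x)^{N-k}\,G_{k/N}(x).
$$
These polynomials have degree at most $p$. By convexity they are bounded by $H$ and satisfy $A\le B$ on $I$.

Fix $x\in I$. By Hoeffding's inequality [7], the terms with $|k/N-x|\ge\rho$ have total weight at most $2e^{-2N\rho^2}$. Replace their triples by $\psi(x)(1,1,1)$. This changes each coordinate of the sum by at most $4He^{-2N\rho^2}$.

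Now let $|y-x|<\rho$. If $G_y$ is of the second kind, then $x$ and $y$ lie in the same component, and $G_y(x)=\psi(x)(1,1,1)$. If it is of the first kind, then $|x-t_j|<3\rho$, which holds for at most one $j$. The modified sum is therefore either $\psi(x)(1,1,1)$ or, for that $j$ and some $s\in[0,1]$,
$$
s\,(a_j,\ell_j,b_j)(x)+(1-s)\,\psi(x)(1,1,1).
$$
Clipping commutes with multiplying all three arguments by $s\ge0$ and with adding a common constant. So clipping the modified sum gives exactly $\psi(x)$. Finally, clipping is $1$-Lipschitz for the maximum norm on $\mathbb R^3$, and the estimate follows. ∎

**Theorem 3.** *Let $\eta_p>0$ satisfy $\eta_p^{1/p}\to1$. There is a normalized Kolmogorov system such that*
$$
\operatorname{dist}(\phi_q,\mathcal C_p^*)\le\eta_p\qquad(p\ge1,\ 0\le q\le2d).
$$
*For this system, every $f\in KL$ satisfies*
$$
\inf_{s\in\mathcal K^*_{p,n}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac1{2n}+\eta_p\Big)\qquad(n,p\ge1).
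$$
*Both estimates remain true if the polynomials are required to be bounded in modulus by $4d+4$ on $I$.*

*Proof.* Replacing $\eta_p$ by $\min\{\eta_p,1/9\}$, we may assume $\eta_p\le1/9$. Put $H=4d+4$, and let $\mathcal B_p\subset\mathcal C_p^*$ be the subclass with $\|A\|,\|L\|,\|B\|\le H$. Take $\zeta(x)=[x]_0^1$. Let $\mathcal A$ be the family of staircases that are affine on every ramp and satisfy
$$
\operatorname{dist}(\psi_q,\mathcal B_p)<\eta_p\qquad\text{for all }p\ge1\text{ and all }q. \tag{3.4}
$$
An affine function with slope in $[0,4d+3]$ that takes a value in $[0,1]$ somewhere on $I$ is bounded by $H$ on $I$. All affine functions below are of this kind. In particular $\psi_q^0\in\mathcal B_1$, so $\mathcal A$ is nonempty.

**Step 1: stability of (3.4).** Suppose that $\Psi$ satisfies (3.4) and that $\Psi^\nu\to\Psi$ uniformly. Suppose also that
$$
\operatorname{dist}(\psi^\nu_q,\mathcal B_p)\le4He^{-2(p-1)\rho^2}\qquad(p\ge2), \tag{3.5}
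$$
with $\rho>0$ independent of $\nu$. Since $\eta_p^{1/p}\to1$, the right side is less than $\eta_p$ for all $p>p_0$, where $p_0$ is independent of $\nu$. The finitely many strict inequalities (3.4) with $p\le p_0$ survive small uniform perturbations. Hence $\Psi^\nu$ satisfies (3.4) for large $\nu$.

**Step 2: flattening.** Let $\Psi\in\mathcal A$. Let the $t_j$ be the points of $D$ together with the endpoints of the ramps, and let $6\rho$ be their least mutual distance. For $0<\tau<\rho$, take $\chi_t=\mathbf 1_{[t-\tau,t+\tau]}$ and delete $(t-\tau,t+\tau)$ from the ramp. Call the result $\Psi^\tau$. It is affine on its ramps, and its components satisfy hypothesis 1 of Lemma 5.

On $I\cap[t_j-3\rho,t_j+3\rho]$, the function $\psi_q^\tau$ has one of the following forms.

- If $t_j$ is the left end of a ramp of index $q$, it equals $[\ell]_c^1$. Here $\ell$ is the adjacent affine piece on the ramp and $c$ is the adjacent plateau value.
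- If $t_j$ is the right end of such a ramp, it equals $[\ell]_0^c$, with the same notation.
- If $t_j\in D$ lies in such a ramp, let $\ell$ be the affine piece to the left of $t_j-\tau$, and let $b\ge0$ be its slope. The three consecutive pieces are $\ell$, the constant $\ell(t_j-\tau)$, and $\ell-2b\tau$. Thus
$$
\psi_q^\tau=\big[\,\ell(t_j-\tau)\,\big]_{\ell-2b\tau}^{\ell}.
$$
- In all other cases it is a constant $c=[c]_c^c$.

Lemma 5 gives (3.5) with $\rho$ independent of $\tau$. By Step 1, $\Psi^\tau\in\mathcal A$ for all small $\tau$.

**Step 3: insertion.** Fix such a $\tau$ and choose the new ramps. Now let the $t_j$ be the endpoints of all ramps, and let $6\rho$ be their least mutual distance. For small positive coefficients, the functions (3.2) have the first, second or fourth form above near each $t_j$. So (3.5) holds with $\rho$ independent of the coefficients. By Step 1, (3.2) belongs to $\mathcal A$ when they are small enough.

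**Step 4: conclusion.** Steps 2 and 3 verify the hypothesis of Lemma 3. We obtain a normalized Kolmogorov system with $\operatorname{dist}(\phi_q,\mathcal B_p)\le\eta_p$ for all $p$ and $q$. By (2.2), a function within distance $1/8$ of $\phi_q$ takes values in $I$. We may therefore apply Lemma 2 with any $\Delta\in(\eta_p,1/8)$ and let $\Delta\downarrow\eta_p$. ∎

Take $\eta_p=e^{-p/\log(p+1)}$ in Theorem 3. An error of $O(C_gd^2/n)$ then needs only
$$
2n+O(d\log n\,\log\log n)
$$
parameters, with absolute implied constants. For fixed $d$, the estimate (1.1) needs about $n^{3.32}$ parameters for the same order of error.

### 3.4 General continuous functions and the Tanh activation

The other two approximation theorems of [17] improve as well. Let $\mathcal K^{\tanh}_{p,N}$ be the Tanh class of [17]. After an affine change of the polynomial, its inner functions are $w\tanh(L/w)$ with $L\in\mathcal Q_p$ and $w>0$. Its outer function is a Tanh network with two hidden layers of widths at most $N-1$ and $6N$.

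**Theorem 4.** *For the system of Theorem 2, put $\Delta_p=\varepsilon_p+Kd^2p^{-2}$. Every $f=T_\Phi g\in C(I^d)$ satisfies*
$$
\inf_{s\in\mathcal K_{p,n}}\|f-s\|\le(2d+1)\big(\omega(g,d/n)+\omega(g,d\Delta_p)\big).
$$
*The same holds for the system of Theorem 3, with $\mathcal K^*_{p,n}$ and $\Delta_p=\eta_p$. For the system of Theorem 2, if $f\in KL$, $N>5$ and $\Delta_p\le1/8$, then*
$$
\inf_{s\in\mathcal K^{\tanh}_{p,N}}\|f-s\|\le C_g\,d(2d+1)\Big(\frac7N+\Delta_p\Big).
$$

*Proof.* For the first two claims, use the first bound of Lemma 2 at the end of the proofs of Theorems 2 and 3.

For the third, some admissible Tanh network approximates $g$ on $[0,d]$ within $7dC_g/N$, by [3, Corollary 5.4] in the form of [17, Lemma E1]. The best approximation $L_q\in\mathcal Q_p$ of $\phi_q$ takes values in $I$ by (2.2). So does $w\tanh(L_q/w)$, which tends uniformly to $L_q$ as $w\to\infty$. The triangle inequality used in Lemma 2 finishes the proof. ∎

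## 4 Optimality results

In this section $\Phi$ is an arbitrary Kolmogorov system, with arbitrary weights in $(0,1]$.

### 4.1 Two obstructions

The first lemma is an almost-everywhere form of the obstruction of Vitushkin and Henkin [15]. Its proof is close in spirit to Kaufman's argument [9].

**Lemma 6.** *For almost every $y\in I$ there is $q$ with $\phi_q'(y)=0$.*

*Proof.* Otherwise there is a Borel set $F$ with $|F|>0$ on which $0<\phi_q'<\infty$ for all $q$. Every Borel set $E$ satisfies $\int_E\phi_q'\le|\phi_q(E)|$. Hence the image of Lebesgue measure on $F$ under $\lambda_2\phi_q$ has a density $h_q\in L^1(\mathbb R)$. Put
$$
\Omega(x)=x+\sum_q\big\|h_q\big(\cdot-\lambda_1\phi_q(x)\big)-h_q\big(\cdot-\lambda_1\phi_q(0)\big)\big\|_{L^1}.
$$
This function is continuous, vanishes at $0$, and is positive on $(0,1]$.

Choose $g$ with $T_\Phi g(x_1,\dots,x_d)=\sqrt{\Omega(x_1)}$, and extend $g$ by zero. Set $x_1=x$, set $x_i=0$ for $i\ge3$, and integrate over $x_2\in F$. With suitable constants $c_q$, this gives
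$$
|F|\sqrt{\Omega(x)}=\sum_q\int g(z+c_q)\,h_q\big(z-\lambda_1\phi_q(x)\big)\,dz .
$$
Subtracting the same identity at $x=0$ yields $|F|\sqrt{\Omega(x)}\le\|g\|\,\Omega(x)$. This fails for small $x>0$. ∎

Let $\mathcal P_{p,M}$ be the set of continuous functions whose graph lies in the union of the graphs of $M$ polynomials from $\mathcal Q_p$. We have $\mathcal C^*_p\subset\mathcal P_{p,3}$. More generally, if the polynomial layer is followed by $\nu$ ReLU neurons in any number of layers, every output lies in $\mathcal P_{p,2^\nu}$.

**Lemma 7.** *Let $F$ be continuous and strictly increasing on a compact interval, with $F'=0$ on a set $Z$ of positive measure. Then $\limsup_p\operatorname{dist}(F,\mathcal P_{p,M})^{1/p}=1$ for every $M$.*

*Proof.* We may take the interval to be $I$. The distances are bounded, so the upper limit is at most $1$. Suppose that $\|F-v_p\|\le Ce^{-4cp}$ for all $p$, with $v_p\in\mathcal P_{p,M}$ and $c>0$.

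Among $M$ distinct polynomials from $\mathcal Q_p$ there are at most $M^2p$ intersection points. Between consecutive ones, a continuous selection follows a single polynomial. Hence any $v\in\mathcal P_{p,M}$ is piecewise polynomial with $O_M(p^2)$ intervals of monotonicity, and $\|v'\|_{L^1}\le C_Mp^2\|v\|$.

Apply this to $v_{p+1}-v_p\in\mathcal P_{p+1,M^2}$ and sum. It follows that $F$ is absolutely continuous and that $\|F'-v_p'\|_{L^1}=O(e^{-3cp})$. By Chebyshev's inequality, $|v_p'|\le e^{-2cp}$ on $Z$ outside a set of measure $O(e^{-cp})$. Put $\gamma=|Z|/(4M)$. For large $p$ there are thus $P\in\mathcal Q_p$ and a set $E$ with
$$
|E|\ge2\gamma,\qquad |P-F|\le Ce^{-4cp}\ \text{ and }\ |P'|\le e^{-2cp}\ \text{ on }E .
$$

Fix $r$, the reciprocal of an integer, with $3\sqrt r\le c\gamma$. Let $z_j$ be the complex zeros of $P'$, counted with multiplicity, and put
$$
h(x)=\sum_j\sqrt{r/|x-z_j|},
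$$
with $h=0$ if $P'$ is constant. Since $\int_0^1|x-z|^{-1/2}dx<3$ for all $z\in\mathbb C$, we have $\int_0^1h\le c\gamma p$. So $E'=\{x\in E:h(x)\le cp\}$ has measure at least $\gamma$. For $x\in E'$ and $|y-x|\le r$, the inequality $\log(1+u)\le\sqrt u$ gives
$$
|P'(y)|\le|P'(x)|\,e^{h(x)}\le e^{-cp}.
$$

Divide $I$ into intervals of length $r$. One of them meets $E'$ in measure at least $\gamma r$, so it contains points $x<y$ of $E'$ with $y-x\ge\gamma r/2$. Therefore
$$
0<\min_{0\le t\le1-\gamma r/2}\big(F(t+\gamma r/2)-F(t)\big)\le F(y)-F(x)\le e^{-cp}+2Ce^{-4cp}.
$$
The minimum does not depend on $p$, which is a contradiction for large $p$. ∎

### 4.2 Optimality in $p$

For a class $\mathcal V$ of inner functions and $g\in C(\mathbb R)$, define
$$
e(g,\mathcal V)=\inf_{\lambda'\in(0,1]^d,\ v_q\in\mathcal V}\ \Big\|T_\Phi g-\sum_{q=0}^{2d}g\Big(\sum_{i=1}^d\lambda_i'v_q(x_i)\Big)\Big\| .
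$$
This is the error that remains when the outer spline has converged to $g$. The weights $\lambda_i'$ and the functions $v_q$ may depend on $g$, and they need not be close to those of $\Phi$.

**Theorem 5.** *Let $\Phi$ be any Kolmogorov system.*

*(a) There is a polynomial $g$ with $\sum_pe(g,\mathcal C_p)=\infty$.*

*(b) There is a linear spline $g$ with $\limsup_pe(g,\mathcal P_{p,M})^{1/p}=1$ for every $M$.*

The proof is given in Appendix A. Part (a) shows that the condition $\sum_p\varepsilon_p=\infty$ in Theorem 2 is necessary for the estimate on $\phi_q$. It is also necessary for the estimate on $f$ whenever the outer splines converge to $g$ as $n\to\infty$. In the same sense, part (b) shows that Theorem 3 fails for $\eta_p=Ce^{-cp}$, even with a larger ReLU subnetwork of fixed size.

### 4.3 Optimality in $n$

The next bound places no restriction on the parameters. Its proof is given in Appendix B.

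**Theorem 6.** *For every Kolmogorov system there is $c>0$ such that*
$$
\sup_{\operatorname{Lip}g\le1}\ \inf_{s\in\mathcal K^*_{p,n}}\|T_\Phi g-s\|\ge\frac c{n+p\log(p+1)}\qquad(n,p\ge1).
$$

The bound also applies to $\mathcal K_{p,n}\subset\mathcal K_{p,n}^*$. For fixed $d$, the worst-case error in Theorem 3 therefore has exact order $1/n$ whenever $\eta_p\le1/n$ and $p\log(p+1)\le n$. The same is true in Theorem 2 with $\varepsilon_p=1/(p\log(p+1))$ and $n\asymp p\log(p+1)$.

## 5 Discussion

We compare the results with the closest approaches. The Lipschitz K-inner functions of [1, 5, 8] give $E_p(\phi_q)=O(1/p)$. Together with Bernstein's inverse theorem, the result of [15] rules out summable $E_p(\phi_q)$ for all $q$. Theorem 2 shows that, for regular sequences, this classical obstruction is the only one. Song et al. [14] obtain $C^2$ inner functions by giving up exact representation and letting the number of summands grow. Our systems keep the exact representation with $2d+1$ summands.

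Lai and Shen [11] approximate the K-inner functions by linear splines with $m$ free knots, with error $O(1/m)$. For a suitable system, this can be replaced by any prescribed positive sequence $(\eta_m)_{m\ge2}$. To see this, use these splines in place of $\mathcal B_p$ in the proof of Theorem 3. The functions (3.1) have two knots. In Steps 2 and 3 the number of knots does not depend on the small parameters, so the distance in (3.5) is zero for all large $m$, uniformly in those parameters.

The results have three limitations. First, the gain comes from choosing the K-inner functions, as it does in passing from Lorentz's functions to Fridman's. The dense class $KL$ changes with this choice, and we claim no faster rate for Lorentz's particular functions. Second, Theorem 5 does not cover outer splines unrelated to $g$. For those we prove only Theorem 6. Third, like (1.1), the theorems concern approximation and say nothing about training.

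## 6 Conclusion

The slow term $p^{-\log_{10}2}$ in the error bound for K-HOrderDNN can be almost entirely removed. With suitable K-inner functions, constant clipping levels allow every regular nonsummable rate, up to a term of order $p^{-2}$, and polynomial clipping levels allow every subexponential rate. Neither threshold can be passed by networks whose outer part approximates the K-outer function. It remains open whether the same thresholds hold for arbitrary outer splines.

## Appendix A. Proof of Theorem 5

We work on the diagonal of $I^d$. Put $\Lambda=\sum_i\lambda_i$ and $\Lambda'=\sum_i\lambda_i'$, and write
$$
X_q=\Lambda\phi_q,\qquad Y_q=\Lambda'v_q,\qquad F_g(t)=T_\Phi g(t,\dots,t)=\sum_qg(X_q(t)).
$$

*Proof of (a).* **Step 1: choice of the K-outer functions.** Choose $t_0\in(0,1)$ so that the number $m$ of distinct values among the $X_q(t_0)$ is maximal. Near $t_0$, distinct values stay distinct by continuity, and equal values stay equal by maximality. So near $t_0$ the $X_q$ reduce to continuous functions $\xi_1<\dots<\xi_m$, with multiplicities $n_1,\dots,n_m$.

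Let $z^*=\max_qX_q(1)$. By strict monotonicity there is $b$ with
$$
0<\xi_1(t_0)\le\xi_m(t_0)<b<z^*.
$$
Put $P(z)=(1+z)^N\prod_j(z-\xi_j(t_0))^2$. For a sufficiently large integer $N$, there is $\mu>0$ such that
$$
P\ge2\mu\ \text{ on }\{0\}\cup[b,d],\qquad P(z^*)\ge(2d+1)\max_{[0,b]}P+\mu . \tag{A.1}
$$
Fix $\tau>0$ with $2(2d+1)d^m\tau<\mu/2$, and let $g_k(z)=P(z)+\tau z^k$ for $0\le k\le m$. We claim that one of these polynomials proves (a). Suppose instead that $e_p=2^{-p}+\max_ke(g_k,\mathcal C_p)$ is summable.

**Step 2: clipping is inactive near $t_0$.** For each $k$ and $p$, choose weights and $v_q\in\mathcal C_p$ with $\|F_{g_k}-\sum_qg_k(Y_q)\|\le e_p$. All $X_q$ and $Y_q$ take values in $[0,d]$. For large $p$ we therefore have
$$
\Big|\sum_qP(Y_q)-\sum_qP(X_q)\Big|<\mu\quad\text{on }I. \tag{A.2}
$$
Recall that $P\ge0$ on $[0,d]$. At $t=1$, (A.1) and (A.2) force $Y_q(1)>b$ for some $q$. Hence $\Lambda'>b$.

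Let $J$ be a closed interval with $t_0$ in its interior on which $\sum_qP(X_q)<\mu$. On $J$ we have $P(Y_q)<2\mu$ for every $q$, and so $0<Y_q<b<\Lambda'$. Thus $0<v_q<1$ on $J$. Consequently $\sum_qg_k(Y_q)$ agrees on $J$ with a polynomial $R_{k,p}$ of degree at most $p\deg P$.

**Step 3: differentiability.** On any compact subinterval of the interior of $J$, Bernstein's inequality [4, Chapter 4] gives
$$
\big|R'_{k,2^{j+1}}-R'_{k,2^j}\big|\le C2^je_{2^j}
$$
for large $j$. Since $(e_p)$ is decreasing and summable, these bounds are summable. Each $F_{g_k}$ is therefore $C^1$ near $t_0$.

Subtracting $F_{g_0}$ shows that the power sums $\sum_jn_j\xi_j^k$, $1\le k\le m$, are $C^1$ near $t_0$. Their Jacobian matrix with respect to $(\xi_1,\dots,\xi_m)$ is $(kn_j\xi_j^{k-1})_{k,j}$, which is invertible by Vandermonde's formula. By the inverse function theorem, all $\xi_j$, and hence all $\phi_q$, are $C^1$ on an open interval about $t_0$.

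By strict monotonicity, each set $\{\phi_q'>0\}$ is open and dense in that interval. Their intersection has positive measure, contrary to Lemma 6. ∎

*Proof of (b).* By Lemma 6, there are an index $q_0$ and a set $Z\subset(0,1)$ of positive measure on which $X_{q_0}'=0$. After passing to a subset of positive measure, we may assume that
$$
Q=\{q:X_q(t)=X_{q_0}(t)\}
$$
is the same for all $t\in Z$. For $q\in Q$, we then have $X_q'=0$ almost everywhere on $Z$.

Let $t_1\in Z$ be a density point and put $z_1=X_{q_0}(t_1)$. Choose $\rho>0$ with $|X_q(t_1)-z_1|>\rho$ for all $q\notin Q$, and set
$$
g(z)=\sigma(z-z_1+\rho)-\sigma(z-z_1-\rho).
$$
On a small closed interval about $t_1$, the function $F_g$ equals $\sum_{q\in Q}X_q$ plus a constant. It is strictly increasing there, and its derivative vanishes on a set of positive measure.

If all $v_q\in\mathcal P_{p,M}$, then $g(Y_q)\in\mathcal P_{p,M+2}$. Hence $\sum_qg(Y_q)\in\mathcal P_{p,M'}$ with $M'=(M+2)^{2d+1}$. Lemma 7 shows that the upper limit in (b) is at least $1$. It is at most $1$ because $e(g,\mathcal P_{p,M})$ is bounded in $p$. ∎

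## Appendix B. Proof of Theorem 6

We keep the notation of Appendix A and count sign patterns in the manner of Warren [16].

**Step 1: test functions.** Choose a closed interval $J$ about $t_0$ such that the intervals $\xi_j(J)$ are pairwise disjoint. Divide $\xi_1(J)$ into $M$ equal parts, and let $t_1,\dots,t_M\in J$ be the preimages of their midpoints. On each part let $g$ be plus or minus the distance to its endpoints, and let $g=0$ elsewhere. Then $\operatorname{Lip}g\le1$ and
$$
F_g(t_i)=\pm c_0/M,\qquad c_0=n_1|\xi_1(J)|/2,
$$
with arbitrary prescribed signs. If the supremum in Theorem 6 is less than $c_0/M$, then $\mathcal K^*_{p,n}$ realizes all $2^M$ strict sign patterns at the points $(t_i,\dots,t_i)$.

**Step 2: counting.** On the diagonal, $\Lambda'$ can be absorbed into the polynomials, so a network has the form $\sum_qS\big([L_q]_{A_q}^{B_q}\big)$. We list the knots of $S$ in nondecreasing order. There are $D=3(2d+1)(p+1)$ polynomial coefficients and $W=D+2n+1$ parameters in all. Assume $M\ge W$.

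The ordering, including ties, of the $M'=3(2d+1)M$ numbers $A_q(t_i)$, $L_q(t_i)$, $B_q(t_i)$ is determined by the signs of at most $M'^2$ linear forms on $\mathbb R^D$. An arrangement of $h$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom hi\le(2h+1)^D$ faces. So there are at most $(2M')^{2D}$ orderings. For each of them, the knots can be placed among these numbers in at most $\binom{M'+n}n\le(2eM'/n)^n$ ways.

Once both choices are fixed, the $M$ network values are polynomials of degree at most $2$ in the $W$ parameters. Warren's theorem states that $M\ge W$ polynomials of degree at most $k$ in $W$ variables have at most $(4ekM/W)^W$ strict sign patterns. Realizing all patterns therefore requires
$$
\log2\le\frac{2D\log(2M')}M+\frac nM\log\frac{2eM'}n+\frac WM\log\frac{8eM}W. \tag{B.1}
$$

**Step 3: choice of $M$.** Take $M=\lceil R(n+p\log(p+1))\rceil$ with $R$ large. Then $n/M$ and $W/M$ are $O_d(1/R)$. Also $(\log M)/M$ is decreasing for $M\ge3$, and $M\ge Rp\log(p+1)$. It follows that each term on the right of (B.1) is $O_d((\log R)/R)$, uniformly in $n$ and $p$.

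For a sufficiently large $R=R(d)$, we have $M\ge W$ and (B.1) fails. The supremum is then at least $c_0/M$, which proves the theorem. ∎
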